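# The Price of Kernel and Model Selection in Distributed and Quantized Online Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed online multi-kernel methods combine $P$ learners by exponential weights. With $J$ nodes and $T$ slots, this adds a term of order $J\sqrt{T\ln P}$ to the regret bound, which the nodes could guarantee without communicating. We ask by what factor the minimax regret of a dictionary can exceed that of its hardest member on the same network. Topology and delays are arbitrary but known in advance, and messages may be relayed. The loss is the absolute or hinge loss, and inputs range over prescribed finite sets. For symmetric classes of functions bounded by one, the worst-case factor is $\Theta(\ln P/\ln\ln P)$, so the $\sqrt{\ln P}$ law of centralized learning fails on networks. For unit balls of normalized kernels, the factor is $O(\sqrt{\ln P\ln\ln P})$. If the inputs are also known in advance, it is $\Theta(\sqrt{\ln P})$, attained by a polynomial-time algorithm whose only message is one bit per sample. The upper bounds rest on new tail inequalities for martingale differences indexed by an arbitrary partial order.**

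***Index Terms*—Multi-kernel learning, model selection, distributed online learning, quantization, concentration inequalities**

## I. Introduction

A network that learns from streaming data seldom knows which model suits the data. Online multi-kernel learning (OMKL) therefore runs one learner for each of $P$ kernels and combines them by exponential weights [2]. Shen, Karimi-Bidhendi and Jafarkhani [1] made this scheme distributed and quantized on a complete graph. They left general connectivity and delays as open problems.

In their analysis, combining the kernels costs $J\ln P/\eta+\eta JT$, where $\eta$ is the step size. This is at least $2J\sqrt{T\ln P}$, the order of regret that $J$ isolated nodes already achieve. Terms at least this large appear in later gossip and federated methods [3], [4], [5]. For the worst inputs, collaboration is indeed useless [5], [6]. For other inputs it reduces the regret of a single kernel from order $J\sqrt T$ to $\sqrt{JT}$ (Section V-A), and the additive term erases this gain. The question is whether a network can keep the benefit of its links while it selects a model.

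Online learning under general feedback patterns is studied in [7], [8], [10]. Closest to our setting, Gatmiry and Schneider [9] treat prediction with expert advice and obtain optimal regret for transitive patterns through fractional chain decompositions. Their bounds are worst-case over expert losses, and so are of order at least $J\sqrt T$ when $J$ nodes act at once. For a single learner, model selection follows from martingale tail bounds [11], [12] or from adding coin-betting learners [13], [14]. These tools use a total order of time, as does the vector martingale inequality of [15]. Classical multiparameter martingale theory assumes commuting conditional expectations [16], and dependency-graph bounds assume independence [17]. An adversary facing a network need satisfy neither assumption.

In this paper, we compare the minimax regret of a dictionary with the largest minimax regret of its members. Under the conditions stated in the abstract, the worst-case ratio is as follows.

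| Dictionary | Upper bound | Lower bound |
|---|---|---|
| Symmetric bounded classes | $O(\ln P/\ln\ln P)$ | $\Omega(\ln P/\ln\ln P)$ |
| Kernels, inputs revealed online | $O(\sqrt{\ln P\ln\ln P})$ | $\Omega(\sqrt{\ln P})$ |
| Kernels, inputs known in advance | $O(\sqrt{\ln P})$ | $\Omega(\sqrt{\ln P})$ |

The constants do not depend on the number of nodes, the horizon, the topology, the delays or the dimension. The first two upper bounds are existence results. The third comes with an efficient algorithm.

The main step shows that a rare event that favors a model can be made typical, piece by piece, by hiding it among independent decoys. We combine this with Marton's entropy method [18]. Hiding a sample among decoys is a familiar device in source coding [19]. The rate that results has the same form as the optimal constant in Rosenthal's inequality [20].

Section II describes the model, Section III the protocols, and Section IV the regret bounds. Section V gives examples, including two that show the limits of the theory. Section VI concludes, and the proofs are in the appendices.

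## II. Preliminaries

Let $V$ index the $n$ samples collected by the network. For $J$ synchronous nodes, $n=JT$. At sample $v$, a node observes an input $x_v$ from a known finite set $\mathcal X_v$, predicts $\hat y_v\in\mathbb R$, and then observes the label $y_v$. The set $\mathcal X_v$ may, for example, consist of the machine-representable points of a sensing region. Its size enters none of our regret bounds. We say that the *inputs are known* if every $\mathcal X_v$ is a singleton.

Given function classes $\mathcal F_1,\dots,\mathcal F_P$, the network competes with

$$
\bar{\mathcal F}:=\Big\{\sum_{p}\bar w_pf_p:\ f_p\in\mathcal F_p,\ \bar w_p\ge0,\ \sum_p\bar w_p=1\Big\}.
$$

A *kernel ball* is the unit ball of the reproducing kernel Hilbert space of a kernel with $\kappa(x,x)=1$.

### A. Networks as partial orders

Write $u\prec v$ if a message sent after $y_u$ is observed can arrive, by some route, before $\hat y_v$ is due. Because nodes may relay, $\prec$ is a strict partial order. It encodes directed or time-varying links, delays and mini-batches. Every finite partial order arises in this way, with one node per sample. We assume that $\prec$ is fixed and known. A *chain* is a totally ordered subset of $V$.

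A *protocol* computes $\hat y_v$ from $x_v$, the samples $(x_u,y_u)_{u\prec v}$ and a shared random seed. This allows messages of any size.

### B. Minimax regret

For a loss $\ell$ and data fixed in advance, define

$$
\mathrm{Reg}(f):=\mathbb E\sum_{v}\ell(\hat y_v,y_v)-\sum_v\ell(f(x_v),y_v).
$$

Let $R(\mathcal F)$ be the infimum over protocols of the largest regret over all data and all $f\in\mathcal F$, under the absolute loss with labels $\pm1$. Put $R_p:=R(\mathcal F_p)$. The price of the dictionary is $R(\bar{\mathcal F})/\max_pR_p$.

## III. Distributed and Quantized OMKL on an Arbitrary Network

### A. One-bit protocols

After observing $y_v$, the node takes a subgradient $g_v\in[-1,1]$ of $\ell(\cdot,y_v)$ at $\hat y_v$. It then draws

$$
s_v\in\{\pm1\},\qquad \Pr(s_v=1)=(1-g_v)/2, \tag{1}
$$

which is a scalar form of unbiased stochastic quantization [26]. Write $\omega_v=(x_v,s_v)$ and $\omega_{\prec v}=(\omega_u)_{u\prec v}$. A *one-bit protocol* predicts $\hat y_v=h_v(x_v,\omega_{\prec v})$ for fixed functions $h_v$.

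### B. An algorithm for kernels with known inputs

Let $K_p$ be the Gram matrix of the $p$-th kernel. Consider the following weighted version of Lovász's semidefinite program [22]:

$$
\vartheta_p:=\min\{\operatorname{tr}A:\ A\succeq K_p,\ A_{uv}=0\text{ for incomparable }u\ne v\}. \tag{2}
$$

Let $A_p$ be a minimizer. Appendix E shows that there is a probability distribution $\nu_p$ on chains whose marginals $\mu_{p,v}:=\sum_{C\ni v}\nu_p(C)$ satisfy

$$
K_p\preceq\vartheta_p\operatorname{diag}(\mu_p). \tag{3}
$$

In particular, $\mu_{p,v}>0$. Algorithm 1 uses $A_p$ to estimate the drift of the bits, and bets on this estimate along the chains.

**Algorithm 1: One-bit OMKL**

**Input:** $\alpha\in(0,1]$ and $(\vartheta_p,A_p,\nu_p)$ for $p=1,\dots,P$. At each sample $v$:

1. For every $p$, compute
$$
b_{p,v}=\operatorname{clip}_{[-1,1]}\Big(\frac{1}{\vartheta_p\mu_{p,v}}\sum_{u\prec v}(A_p)_{uv}(s_u-b_{p,u})\Big),
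$$
$$
W_{p,v}=\sum_{C\ni v}\nu_p(C)\prod_{u\in C,\ u\prec v}(1+s_u\tanh b_{p,u}).
$$
2. Predict $\hat y_v=2\alpha\sum_p\sqrt{\vartheta_p}\,W_{p,v}\tanh b_{p,v}$.
3. Observe $y_v$, draw $s_v$ by (1), and send it.

The marginals of chain distributions are the vertex loads of unit flows in the graph of $\prec$. Thus (3) is a semidefinite feasibility problem, and a solution decomposes into $O(n^2)$ chains. The algorithm therefore uses polynomially many operations in $n$ and $P$. Solving the programs to constant relative accuracy changes only the constants in its regret bound.

### C. Communication efficiency

By transitivity, a node can recompute every $b_{p,u}$ that it needs from the bits it has received. Algorithm 1 thus creates one bit per sample, whatever the size of the dictionary, and each node receives that bit at most once. The scheme of [1] sends $2DP\log_2M$ bits per sample, with $D$ random features and $M$ levels, but does not need the inputs in advance. When inputs are revealed online, our protocols must also transmit $x_v$.

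## IV. Regret Analysis

We use two assumptions.

**(as1)** *The loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz for every $y$.*

**(as2)** *Each class is nonempty, satisfies $\mathcal F=-\mathcal F$, and consists of functions with values in $[-1,1]$.*

The absolute, hinge and logistic losses satisfy (as1), and kernel balls satisfy (as2).

An *array* is a family $a=(a_v)_{v\in V}$ of functions $a_v:\mathcal X_v\to\mathbb R$. For a class $\mathcal F$, set

$$
|a_v|:=\sum_x|a_v(x)|,\qquad \|a\|:=\sup_{f\in\mathcal F}\sum_v\sum_xa_v(x)f(x).
$$

Under (as2), $\|\cdot\|$ is a seminorm. For a kernel ball it is a Hilbert seminorm. Each $\omega$ in $\Omega:=\prod_v(\mathcal X_v\times\{\pm1\})$ defines an array $d_v(x):=s_v\mathbf 1\{x_v=x\}$. Call a law on $\Omega$ *fair* if $\mathbb E[d_v\mid\omega_{\prec v}]=0$ for all $v$. The first lemma is the usual minimax duality (cf. [10], [11]).

**Lemma 1:** *Assume (as1) and (as2).*

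*(a) If $\Phi:\Omega\to\mathbb R$ satisfies $\mathbb E\Phi\le c$ under every fair law, then some one-bit protocol has $\sum_vs_vh_v\ge\Phi-c$ on $\Omega$.*

*(b) Every one-bit protocol satisfies $\mathrm{Reg}(f)\le\max_\omega\sum_vs_v(f(x_v)-h_v)$.*

*(c) $R(\mathcal F)$ is the maximum of $\mathbb E\|d\|$ over fair laws. It is also the minimax regret under the hinge loss and under the linear loss $1-y\hat y$, with labels $\pm1$.*

*Proof:* See Appendix A. ■

The next lemma is the main technical result. It bounds the tail of $\|d\|$ by its worst-case mean. From here on, $c_0,c_1,c_2$ are positive absolute constants.

**Lemma 2:** *Assume (as2). Let $E$ be an event of probability $e^{-L}$ under a fair law, and let $k\ge2$ be an integer. Then*

$$
\mathbb E\big[\|d\|\ \big|\ E\big]\le\Gamma(L)\,R(\mathcal F),
$$

*where one may take*

*(a) $\Gamma(L)=42+3\sqrt{kL}+20L/\ln k$ in general;*

*(b) $\Gamma(L)=c_0\big(1+\sqrt{L\ln k}+L/\sqrt k\big)$ if $\mathcal F$ is a kernel ball;*

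*(c) $\Gamma(L)=2+3\sqrt L$ on a complete graph without delays, where $u\prec v$ exactly when $u$ lies in an earlier slot.*

*Proof:* See Appendix B. ■

**Theorem 1:** *Assume (as1), (as2) and $P\ge16$. For every finite partial order and all finite input sets, there is a one-bit protocol such that, for all data and all $f\in\bar{\mathcal F}$,*

$$
\mathrm{Reg}(f)\le c_1\,\varphi(P)\max_pR_p,\qquad \varphi(P)=\frac{\ln P}{\ln\ln P}. \tag{4}
$$

*For kernel balls one may take $\varphi(P)=\sqrt{\ln P\ln\ln P}$. On a complete graph without delays one may take $\varphi(P)=\sqrt{\ln P}$. In each case, there is also a one-bit protocol with*

$$
\mathrm{Reg}\Big(\sum_p\bar w_pf_p\Big)\le1+c_1\,\varphi(nP)\sum_p\bar w_pR_p. \tag{5}
$$

*Proof:* See Appendix C. ■

The general rate cannot be improved, even with unlimited messages.

**Theorem 2:** *For every $P\ge16$, there are a finite partial order, finite input sets and classes $\mathcal F_1,\dots,\mathcal F_P$ satisfying (as2) such that*

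$$
R(\bar{\mathcal F})\ge c_2\,\frac{\ln P}{\ln\ln P}\,\max_pR_p>0.
$$

*Proof:* See Appendix D. ■

**Theorem 3:** *Assume (as1), let the classes be kernel balls, and let the inputs be known. On every finite partial order, Algorithm 1 satisfies*

$$
\mathrm{Reg}\Big(\sum_p\bar w_pf_p\Big)\le6\sqrt{3+2\ln(1/\alpha)}\,\sum_p\bar w_pR_p+6\alpha\sum_pR_p. \tag{6}
$$

*For $\alpha=1/P$, this is at most $6\big(1+\sqrt{3+2\ln P}\big)\max_pR_p$. Conversely, for every $P\ge2$, some such instance has $R(\bar{\mathcal F})\ge\sqrt{\lfloor\log_2P\rfloor}\,\max_pR_p$.*

*Proof:* See Appendix E. ■

**Remark:** Since $R_p\le n$, taking $\alpha=1/(nP)$ in (6) makes the last term at most $6$. As in (5), each comparator is then charged only for its own class. The network in Theorem 2 is very large, and its classes are not kernel balls. For losses other than those in Lemma 1(c), the upper bounds still hold, but $R_p$ may exceed the minimax regret under that loss.

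## V. Examples

### A. A ring on which collaboration helps

Let $J$ sensors move around $J$ sites, advancing one site per slot. Each sensor hears only the sensor ahead of it. Suppose that $J$ divides $T$ and that one kernel equals $\mathbf 1\{x=x'\}$ on the sites. The samples at a site form a chain, so every fair law has $\mathbb E\|d\|^2=JT$. Hence $R_p\le\sqrt{JT}$.

Now remove the link. Give all sensors the same random label on their $i$-th visit to a site, independently over sites and visits. This law is fair, and (7) below gives $R_p\ge J\sqrt{T/3}$. The link therefore saves a factor of order $\sqrt J$. With the link and $\alpha=1/(nP)$, Algorithm 1 has regret $O(\sqrt{JT\ln(JTP)})$ against this kernel, whichever other kernels the dictionary contains.

### B. Without relaying, the price can be polynomial

We use the symplectic graph, which is known to separate linear-algebraic and semidefinite graph parameters [27]. Let $V=\mathbb F_2^{2m}$ carry a nondegenerate alternating form, and put $H_{uv}=(-1)^{\langle u,v\rangle}$. Then $H^2=nI$. Order $V$ arbitrarily. Sample $v$ sees only the earlier labels $y_u$ with $H_{uv}=-1$, a relation that need not be transitive. Use the linear loss and the $P=n$ kernels $\kappa_z(u,v)=H_{zu}H_{zv}$.

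For a single kernel, put $t_v=y_vH_{zv}$ and $S=\sum_vt_v$. Predict $\hat y_v=\eta H_{zv}\sum_{u<v}(1-H_{uv})t_u$ with $\eta=n^{-3/4}$. The regret is at most

$$
|S|-\tfrac\eta2\big(S^2-t^\top Ht\big)\le\tfrac1{2\eta}+\tfrac\eta2n^{3/2}=n^{3/4}.
$$

For the dictionary, let $y_v=\sigma H_{zv}$ with uniform $\sigma\in\{\pm1\}$ and $z\in V$. The map $(\sigma,z)\mapsto(-\sigma,z+v)$ flips $y_v$ and fixes every label that $v$ sees. Every protocol therefore has expected loss $n$, while some comparator has loss zero. The price is at least $P^{1/4}$.

### C. Under the square loss, two kernels can be expensive

One node takes $J^2$ successive samples at input $0$ and broadcasts them. Then $J$ nodes simultaneously take one sample each at input $1$. Labels lie in $[-1,1]$. The two kernels are $1$ and $\cos\pi(x-x')$.

For the first kernel, predict the mean $\bar y$ of the visible labels, starting from $0$. On the initial chain, the regret against its final mean is $\sum_t(y_t-\bar y_{t-1})^2/t\le4+8\ln J$. A comparator at distance $\Delta$ from that mean gains at most a further $4J\Delta-J^2\Delta^2\le4$. The second kernel reduces to the first by flipping the last $J$ labels. Each kernel alone thus has regret $O(\ln J)$.

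Now let the initial labels be $1$, and let the last $J$ labels equal one random sign. One of the kernels fits exactly, while every protocol has expected loss at least $J$. Under the square loss, the price is therefore unbounded already for $P=2$.

## VI. Conclusion

We determined the worst-case price of model selection under the absolute and hinge losses on known networks with relaying. It is $\Theta(\ln P/\ln\ln P)$ for symmetric bounded classes and $\Theta(\sqrt{\ln P})$ for kernel balls with known inputs. Three questions remain open: (i) whether the factor $\sqrt{\ln\ln P}$ is needed for kernels with online inputs; (ii) whether Theorem 1 can be made computationally efficient; and (iii) what happens when the network is not known in advance.

## Appendix A: Proof of Lemma 1

Fair laws are the probability vectors on $\Omega$ that satisfy $\mathbb E[s_v\mathbf 1\{x_v=x,\omega_{\prec v}=z\}]=0$ for all $v,x,z$. The uniform law is fair. Maximizing $\mathbb E\Phi$ is thus a feasible, bounded linear program, and its optimal dual variables $h_v(x,z)$ give (a).

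By convexity, $\ell(\hat y_v,y_v)-\ell(f(x_v),y_v)\le g_v(h_v-f(x_v))$. By (1), the right side has the same mean as $s_v(f(x_v)-h_v)$. This gives (b).

Taking $\Phi=\|d\|$ gives the upper bound in (c). For the lower bound, draw the data from a fair law with $y_v=s_v$. Each of the three losses is at least $1-y\hat y$, with equality when $|\hat y|\le1$. Fairness gives $\mathbb E[y_v\hat y_v]=0$. The expected regret against the best $f$ is therefore at least $\mathbb E\|d\|$. ■

## Appendix B: Proof of Lemma 2

We need three intermediate lemmas. Write $R=R(\mathcal F)$. A random array $D$ is a *martingale array* if there are $\sigma$-fields $\mathcal G_v$, increasing along $\prec$, such that $D_u$ is $\mathcal G_v$-measurable for $u\prec v$ and $\mathbb E[D_v\mid\mathcal G_v]=0$. A family $(B_v)$ is *predictable* if each $B_v$ is $\mathcal G_v$-measurable. Products such as $BD$ are taken sample by sample.

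The $\epsilon_i$ are independent uniform signs. For any seminorm, $\mathbb E_\epsilon\|\sum_i\epsilon_ia^i\|\ge\max_i\|a^i\|$. For a Hilbert seminorm, the fourth moment of this sum is at most three times the square of the second. Hölder's inequality then gives

$$
\mathbb E_\epsilon\Big\|\sum_i\epsilon_ia^i\Big\|\ge\Big(\frac13\sum_i\|a^i\|^2\Big)^{1/2}. \tag{7}
$$

**Lemma 3:** *(a) A martingale array with $|D_v|\le c$ for all $v$ satisfies $\mathbb E\|D\|\le cR$.*

*(b) Let $\mathcal F$ be a kernel ball. Let $D^1,\dots,D^m$ be martingale arrays on independent probability spaces, with $|D_v^i|\le B_v^i$ for predictable indicators $B_v^i$. If $\sum_i\Pr(B_v^i=1)\le3$ for all $v$, then $\sum_i(\mathbb E\|D^i\|)^2\le48R^2$.*

*Proof:* (a) Given $D$, draw the $\omega_v$ independently. Choose $(x,\operatorname{sign}D_v(x))$ with probability $|D_v(x)|/c$. With the remaining probability, choose a fixed input and a uniform sign. Then $\mathbb E[d\mid D]=D/c$. The conditional law of $\omega_{\prec v}$ depends only on $(D_u)_{u\prec v}$, so the law of $\omega$ is fair. Jensen's inequality and Lemma 1(c) give the claim.

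(b) Put $N_v=\sum_iB_v^i$ and $\theta_v^i=\mathbb E[1/(1+N_v-B_v^i)]$. By Jensen's inequality, $\theta_v^i\ge1/4$. Let $a_v^i=D_v^i/(\theta_v^iN_v)$, with value zero if $N_v=0$. Then $\sum_i\epsilon_ia^i$ is a martingale array bounded by $4$. Averaging $a^i$ over all spaces except the $i$-th gives $D^i$. Part (a), (7) and Jensen's inequality yield $4R\ge\big(\frac13\sum_i(\mathbb E\|D^i\|)^2\big)^{1/2}$. ■

Applying (b) to $k$ copies of one array shows that, for a kernel ball,

$$
|D_v|\le cB_v\ \text{ and }\ \Pr(B_v=1)\le3/k\ \text{ for all }v\quad\Longrightarrow\quad\mathbb E\|D\|\le7cR/\sqrt k. \tag{8}
$$

The next lemma uses Stanley's transfer map [25]. See also the treatment of transitive graphs in [9].

**Lemma 4:** *Let $\beta_v\ge0$ satisfy $\sum_{v\in C}\beta_v\le\Lambda$ for every chain $C$, where $\Lambda>0$.*

*(a) There are intervals $I_v\subset[0,\Lambda]$ of length $\beta_v$ that are disjoint for comparable samples.*

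*(b) There are random signs $\xi_v$ and $\sigma$ such that $\xi_v$ is uniform and independent of $(\xi_u)_{u\prec v}$, and $\rho_v:=\mathbb E[\sigma\xi_v]\ge\frac2\pi\sqrt{\beta_v/\Lambda}$.*

*(c) Every array with $|a_v|^2\le\beta_v$ for all $v$ satisfies $\|a\|\le\frac\pi2\sqrt\Lambda\,R$.*

*Proof:* Let $t_v$ be the largest $\beta$-weight of a chain strictly below $v$, and put $I_v=[t_v,t_v+\beta_v)$. If $u\prec v$, then $t_u+\beta_u\le t_v$. This proves (a).

For (b), let $\xi_v$ and $\sigma$ be the signs of the increments of a Brownian motion over $I_v$ and $[0,\Lambda]$. If $\beta_v=0$, use an independent coin for $\xi_v$. Then $\rho_v=\frac2\pi\arcsin\sqrt{\beta_v/\Lambda}$.

For (c), put $D_v=\xi_va_v/\rho_v$, or zero if $\beta_v=0$. This martingale array is bounded by $\frac\pi2\sqrt\Lambda$, and $\mathbb E[\sigma D]=a$. Apply Lemma 3(a). ■

Now let $\mathbb P$ be the fair law and $\mathbb Q=\mathbb P(\cdot\mid E)$. We may assume $L>0$. Define the local likelihood ratio and the drift by

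$$
Z_v:=\frac{\mathbb Q(\omega_{\prec v})}{\mathbb P(\omega_{\prec v})}\le e^L,\qquad b_v:=\mathbb E_{\mathbb Q}[d_v\mid\omega_{\prec v}],
$$

with $b_v=0$ where $Z_v=0$. Note that $|b_v|\le1$.

**Lemma 5:** *Let $m\ge1$ be an integer, and let $B_v\in\{0,1\}$ be a function of $\omega_{\prec v}$. Suppose that, for every $v$, we have $Z_v\le m$ on $\{B_v=1\}$ and $(m-1)\mathbb P(B_v=1)\le1$. Then $\mathbb E_{\mathbb Q}\|Bb\|\le20R$.*

*If moreover $\mathcal F$ is a kernel ball and $\mathbb Q(B_v=1)+m\mathbb P(B_v=1)\le3/k$ for all $v$, then $\mathbb E_{\mathbb Q}\|Bb\|\le140R/\sqrt k$.*

*Proof:* Let $I=0$ with probability $1/2$, and otherwise let $I$ be uniform on $\{1,\dots,m\}$. Given $I$, draw $\omega^1,\dots,\omega^m$ independently. Copy $I$, if there is one, has law $\mathbb Q$, and the others have law $\mathbb P$. A superscript $i$ means evaluation at $\omega^i$.

Let $\mathcal G_v$ be generated by all $\epsilon_i$ and all $\omega^i_{\prec v}$. Bayes' rule and the fairness of $\mathbb P$ give

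$$
w_v^i:=\Pr(I=i\mid\mathcal G_v)=\frac{Z_v^i}{m+\sum_jZ_v^j},\qquad \mathbb E[d_v^i\mid\mathcal G_v]=w_v^ib_v^i.
$$

If $B_v^i=1$, then $w_v^i\le1/2$. Let $N_v=\sum_jB_v^j$ and $\theta_v=\mathbb E[1/(1+Y)]$, where $Y$ is binomial with parameters $m-1$ and $\mathbb P(B_v=1)$. Then $\theta_v\ge1/2$. Define

$$
c_v^i:=\frac{B_v^i}{\theta_vN_v(1-w_v^i)},
$$

with value zero if $B_v^i=0$. These weights are predictable, and $\sum_ic_v^i\le4$.

The array $\sum_i\epsilon_ic^i(d^i-w^ib^i)$ is a martingale array bounded by $6$. Here transitivity ensures that its entry at $u\prec v$ is $\mathcal G_v$-measurable. Apply Lemma 3(a), average over the signs, and keep only the term $i=I$. Since $\Pr(I\ne0)=1/2$, symmetry among the copies gives

$$
\mathbb E\big[\|c^1(d^1-w^1b^1)\|\ \big|\ I=1\big]\le12R.
$$

Given $I=1$, the array $c^1(d^1-b^1)$ is a martingale array bounded by $8$, so its expected norm is at most $8R$. The difference of these two arrays is

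$$
c^1(1-w^1)b^1=\frac{B^1b^1}{\theta N}.
$$

Its average over $\omega^2,\dots,\omega^m$ is $B^1b^1$. Jensen's inequality gives the bound $20R$.

Both martingale arrays vanish where $N_v=0$. Under either law, $\Pr(N_v\ge1)\le\mathbb Q(B_v=1)+m\mathbb P(B_v=1)$. Using (8) in place of Lemma 3(a) proves the second claim. ■

We now prove Lemma 2. Under $\mathbb Q$, the array $d-b$ is a martingale array bounded by $2$. Hence

$$
\mathbb E_{\mathbb Q}\|d\|\le2R+\mathbb E_{\mathbb Q}\|b\|. \tag{9}
$$

Since $\mathbb P$ is fair, $|b_v|$ is at most the $\ell_1$ distance between the laws of $\omega_v$ given $\omega_{\prec v}$ under $\mathbb Q$ and $\mathbb P$. By Pinsker's inequality, $|b_v|^2$ is at most twice their relative entropy. Along a chain, the past of each sample contains the previous sample together with its past. The relative entropy of $\mathbb Q$ with respect to $\mathbb P$ is $L$, so the chain rule gives

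$$
\sum_{v\in C}\beta_v\le2L\ \text{ for every chain }C,\qquad\text{where }\beta_v:=\mathbb E_{\mathbb Q}|b_v|^2. \tag{10}
$$

Put $A_v=\mathbf 1\{|b_v|^2>k\beta_v\}$. By Markov's inequality, $\mathbb Q(A_v=1)\le1/k$.

*Part (a).* By (10) and Lemma 4(c), $\|(1-A)b\|\le\frac\pi2\sqrt{2kL}\,R$ for every outcome. Split $A$ into the bands

$$
B_v^{(0)}=A_v\mathbf 1\{Z_v\le1\},\qquad B_v^{(j)}=A_v\mathbf 1\{k^{j-1}<Z_v\le k^j\},\quad1\le j\le\lceil L/\ln k\rceil.
$$

For $j\ge1$, we have $\mathbb P(B_v^{(j)}=1)\le k^{1-j}\mathbb Q(A_v=1)\le k^{-j}$. Lemma 5 therefore applies to every band, with $m=k^j$. There are at most $2+L/\ln k$ bands, and (9) gives (a).

*Part (b).* Split $A$ in the same way, but with powers of $2$ in place of powers of $k$. Band $0$ contributes at most $20R$. For $j\ge1$ and $m=2^j$, we have $m\mathbb P(B_v^{(j)}=1)\le2/k$, so the second claim of Lemma 5 applies. Thus

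$$
\mathbb E_{\mathbb Q}\|Ab\|\le20R+140(1+2L)R/\sqrt k.
$$

Next write $(1-A)b=\sum_{j=0}^{\lceil\log_2k\rceil}b^{(j)}$. The array $b^{(0)}$ keeps the entries with $|b_v|^2\le\beta_v$, and for $j\ge1$, $b^{(j)}$ keeps those with $2^{j-1}\beta_v<|b_v|^2\le2^j\beta_v$. The definition of $\beta_v$ gives $\sum_j2^j\mathbb Q(b_v^{(j)}\ne0)\le3$.

Take the signs of Lemma 4(b), with $\Lambda=2L$, independently of $\omega\sim\mathbb Q$. Put

$$
\lambda_j=\tfrac\pi2\sqrt{2^{j+1}L},\qquad D_v^{(j)}=\frac{\xi_vb_v^{(j)}}{\rho_v\lambda_j},
$$

with value zero if $\beta_v=0$. This is a martingale array for the $\sigma$-fields generated by $\omega$ and $(\xi_u)_{u\prec v}$. It is bounded by $\mathbf 1\{b_v^{(j)}\ne0\}$, and $\mathbb E[\sigma D^{(j)}\mid\omega]=b^{(j)}/\lambda_j$. Apply Lemma 3(b) to $2^j$ independent copies of each $D^{(j)}$. This gives

$$
\sum_j\big(\mathbb E_{\mathbb Q}\|b^{(j)}\|\big)^2\le24\pi^2LR^2.
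$$

By Cauchy–Schwarz, $\mathbb E_{\mathbb Q}\|(1-A)b\|=O(\sqrt{L\ln k})R$. This proves (b).

*Part (c).* All samples of a slot have the same past. The chain rule over slots therefore gives $\mathbb E_{\mathbb Q}\sum_t\max_{v\text{ in slot }t}|b_v|^2\le2L$. A chain contains at most one sample of each slot. Apply Lemma 4(c) to each realization of $b$, and then use Jensen's inequality and (9). ■

## Appendix C: Proof of Theorem 1

Let $\|\cdot\|_p$ be the seminorm of $\mathcal F_p$. The seminorm of $\bar{\mathcal F}$ is $\max_p\|\cdot\|_p$. Given a fair law, partition $\Omega$ into events $E_p$ according to which $p$ maximizes $\|d\|_p$. Let $\delta_p$ be the probability of $E_p$. Each function $\Gamma$ in Lemma 2 is concave and increasing, so

$$
\mathbb E\max_p\|d\|_p\le\sum_{p:\,\delta_p>0}\delta_p\,\Gamma\big(\ln(1/\delta_p)\big)R_p\le\Gamma(\ln P)\max_pR_p.
$$

Choose $k=2+\lfloor\sqrt{\ln P}\rfloor$ in Lemma 2(a), and $k=\lceil\ln P\rceil$ in Lemma 2(b). Lemma 1 then gives (4) in all three cases.

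For (5), choose $k$ with $nP$ in place of $P$, and let

$$
\Phi=\max_p\big(\|d\|_p-\Gamma(\ln(nP))R_p\big).
$$

Partition $\Omega$ by the maximizer again. By Lemma 2, an event of probability at least $1/(nP)$ contributes at most zero to $\mathbb E\Phi$. Every other event contributes at most $1/P$, because $\|d\|_p\le n$. Thus $\mathbb E\Phi\le1$, and Lemma 1(a) and (b) give (5). ■

## Appendix D: Proof of Theorem 2

We construct one class whose worst-case mean is of order at most $k\ln k$, in suitable units, but which reaches $k^2$ with probability $e^{-k}$. Each function selects one of $k$ groups in each of $k^2$ layers. The inputs encode the later selections linearly, in the manner of a locally decodable code [21]. A sample can decode whether its own group is selected, but not whether the other groups are selected too.

Fix $k\ge2$, put $H=k^2$, and let $q$ be a large integer. The samples are triples $(t,g,r)$, with $1\le t\le H$, $1\le g\le k$ and $r=(r_1,\dots,r_H)\in(\mathbb Z_q^k)^H$. Let $W=q^{kH}$ be the number of values of $r$. Declare $(t',g',r')\prec(t,g,r)$ when

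- $t'<t$,
- $r'_\tau=r_\tau$ for all $\tau>t$, and
- $r'_t$ and $r_t$ agree outside coordinate $g$.

This relation is transitive, because every predecessor of $(t',g',r')$ agrees with $r'$ in all blocks after $t'$.

The input of a sample consists of its name and a symbol $x\in\mathbb Z_q$. For $\gamma\in\{1,\dots,k\}^H$ and $c\in\mathbb Z_q$, define

$$
f_{\gamma,c}\big((t,g,r),x\big):=\mathbf 1\{g=\gamma_t\}\ \mathbf 1\Big\{x=c+\sum_{\tau\ge t}r_{\tau,\gamma_\tau}\Big\}.
$$

Let $\mathcal F$ consist of these functions and their negatives.

**Lemma 6:** *Under some fair law, $\|d\|\ge k^2W$ with probability at least $e^{-k}$.*

*Proof:* Draw $c$ uniformly. Independently for each $t$, draw $G_t$ uniformly from the $k+1$ sets $\{1\},\dots,\{k\},\{1,\dots,k\}$. At $v=(t,g,r)$, set

$$
x_v=c+\sum_{\tau\ge t}\sum_{i\in G_\tau}r_{\tau,i}.
$$

Let $s_v=1$ if $G_t=\{g\}$, and $s_v=-1$ if $G_t$ is the full set. Otherwise let $s_v$ be an independent coin.

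The input of a predecessor $(t',g',r')$ of $v$ equals

$$
x_v+\mathbf 1\{g\in G_t\}(r'_{t,g}-r_{t,g})+\sum_{t'\le\tau<t}\sum_{i\in G_\tau}r'_{\tau,i}.
$$

Everything visible at $v$ is therefore determined by $x_v$, $\mathbf 1\{g\in G_t\}$, the sets $G_\tau$ with $\tau<t$, and earlier coins. Since $c$ is uniform, $x_v$ is independent of all the sets. Given $g\in G_t$, the two possible values of $G_t$ are equally likely. Given $g\notin G_t$, the sign is a fresh coin. The law is thus fair.

With probability $(1+1/k)^{-k^2}\ge e^{-k}$, every $G_t$ is a singleton $\{\gamma_t\}$. In that case $\sum_vs_vf_{\gamma,c}(x_v)=HW$. ■

**Lemma 7:** *If $q$ is large enough in terms of $k$, then $R(\mathcal F)\le2W\big(1+k\ln(1+6k^2)\big)$.*

*Proof:* Fix a fair law. Let $e_t(g,r_{\ge t},x)$ be the average of $d_{(t,g,r)}(x)$ over $r_1,\dots,r_{t-1}$. Then $\sum_x|e_t(g,r_{\ge t},x)|\le1$. Set $M_0=0$ and

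$$
M_t(r_{>t},x):=\Big[\max_g\ \operatorname*{avg}_{r_t}\big(M_{t-1}(r_{\ge t},x+r_{t,g})+e_t(g,r_{\ge t},x+r_{t,g})\big)-\frac1H\Big]_+. \tag{11}
$$

Unrolling (11) with the choices $g=\gamma_t$ gives

$$
\sum_vs_vf_{\gamma,c}(x_v)\le W\big(M_H(c)+1\big). \tag{12}
$$

By induction, $0\le M_t\le t$, and the positive parts of the maxima in (11) sum over $x$ to at most $(2k)^t$. For fixed $r_{>t}$, there are consequently at most $m:=H(2k)^H$ symbols $x$ with $M_t(r_{>t},x)>0$. This bound does not depend on $q$. We will control the potential

$$
\Psi_t:=\operatorname*{avg}_{r_{>t}}\sum_x\big(e^{M_t(r_{>t},x)/k}-1\big).
$$

*A term of mean zero.* Fix $t$ and $r_{>t}$, and write $z$ for $r_t$. Put

$$
u(z,x)=e^{M_{t-1}((z,r_{>t}),x)/k}-1\in[0,e^k],\qquad U=\operatorname*{avg}_z\sum_xu(z,x).
$$

For a pair $(g,x)$, let $e_{g,x}(z)=e_t(g,(z,r_{>t}),x+z_g)$. Let $\phi_{g,x}(z)$ be the average of $u$ over the *line* of $q$ points $(z',x+z'_g)$, where $z'$ agrees with $z$ outside coordinate $g$. This average uses only predecessors of the samples that enter $e_{g,x}(z)$. By fairness,

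$$
\Delta:=\sum_{g,x}\operatorname*{avg}_z\phi_{g,x}e_{g,x}
$$

has mean zero.

*One step of the recursion.* For each $x$ with $M_t(r_{>t},x)>0$, *select* one pair $(g,x)$ that attains the maximum in (11). Apply Jensen's inequality across lines and within each line, and use $e^y\le1+y+y^2$ for $|y|\le1$. For a selected pair, this gives

$$
\begin{aligned}
e^{M_t(r_{>t},x)/k}-1&\le\operatorname*{avg}_z\big[(1+\phi_{g,x})\exp(e_{g,x}/k)-1\big]\\
&\le\operatorname*{avg}_z\Big[(1+k^{-2})\phi_{g,x}+\frac1k\phi_{g,x}e_{g,x}+\frac2k|e_{g,x}|\Big].
\end{aligned} \tag{13}
$$

We sum (13) over the selected pairs. The last terms sum to at most $2$.

The *graph* of $(g,x)$ is the set $\{(z,x+z_g):z\in\mathbb Z_q^k\}$. Write $U=U_{\rm in}+U_{\rm out}$, according to whether a point lies on the graph of a selected pair. Two distinct graphs are disjoint if they have the same $g$. Otherwise they meet over a fraction $1/q$ of the values of $z$. Therefore

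$$
\sum_{\rm selected}\operatorname*{avg}_z\phi_{g,x}\le U_{\rm in}+m^2e^k/q.
$$

A line of an unselected pair meets each selected graph in at most one point. Points on selected graphs thus contribute at most $me^k/q$ to its value of $\phi_{g,x}$. For each $g$, the other points contribute at most $U_{\rm out}$ to $\sum_x\operatorname{avg}_z\phi_{g,x}$. Since $\sum_x|e_{g,x}(z)|\le1$, we obtain

$$
\sum_{\rm selected}\operatorname*{avg}_z\phi_{g,x}e_{g,x}\le\Delta+\sum_{\rm unselected}\operatorname*{avg}_z\phi_{g,x}|e_{g,x}|\le\Delta+kU_{\rm out}+kme^k/q.
$$

For $q\ge3m^2e^k$, the sum of (13) is therefore at most $(1+k^{-2})U+\Delta/k+3$.

*Conclusion.* Averaging over $r_{>t}$ and taking expectations gives $\mathbb E\Psi_t\le(1+k^{-2})\mathbb E\Psi_{t-1}+3$. Since $\Psi_0=0$, we have $\mathbb E\Psi_H\le3(e-1)k^2\le6k^2$. By Jensen's inequality,

$$
\mathbb E\max_cM_H(c)\le k\ln(1+6k^2).
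$$

Flipping all signs preserves fairness, so the same bound covers the functions $-f_{\gamma,c}$. Adding the two bounds and using (12) proves the lemma. ■

To prove Theorem 2, take $k=\lfloor\ln P\rfloor$ and $P$ mutually incomparable copies of this order. Let $\mathcal F_p$ be the class $\mathcal F$ on copy $p$, extended by zero. A fair law restricts to a fair law on each copy, so Lemma 7 bounds every $R_p$. Lemma 6 shows that $R_p>0$.

Now use the law of Lemma 6 independently on the copies. This product law is fair. With probability at least $1-(1-e^{-k})^P\ge1-1/e$, some copy attains $k^2W$. Hence

$$
\frac{R(\bar{\mathcal F})}{\max_pR_p}\ge\frac{(1-1/e)\,k^2}{2\big(1+k\ln(1+6k^2)\big)}\ge c_2\frac{\ln P}{\ln\ln P}.
$$

■

## Appendix E: Proof of Theorem 3

Fix one kernel and drop the index $p$. Arrays are now vectors, and $\|a\|^2=a^\top Ka$. The next lemma adapts Gaussian sign rounding [23] and Grothendieck–Pietsch factorization [24] to a partial order.

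**Lemma 8:** *We have $\sqrt\vartheta\le3R$, and a distribution satisfying (3) exists.*

*Proof:* The dual of (2) maximizes $\langle K,X\rangle$ over matrices $X\succeq0$ with unit diagonal and $X_{uv}=0$ for comparable $u\ne v$. Both programs are strictly feasible, so both attain the value $\vartheta$.

Let $\zeta\sim N(0,X)$ for an optimal $X$, and put $s=\operatorname{sign}\zeta$. The law of $s$ is fair, because $\zeta_v$ is independent of $(\zeta_u)_{u\prec v}$. The matrix $\mathbb E[ss^\top]$ is dual feasible, so $\mathbb E\|s\|^2\le\vartheta$. Also, $\mathbb E[s^\top K\zeta]=\sqrt{2/\pi}\,\vartheta$ and $\mathbb E\|\zeta\|^4\le3\vartheta^2$. Hölder's inequality gives

$$
\sqrt{2/\pi}\,\vartheta\le(\mathbb E\|s\|)^{1/2}(\mathbb E\|s\|^2)^{1/4}(\mathbb E\|\zeta\|^4)^{1/4}\le3^{1/4}R^{1/2}\vartheta^{3/4}.
$$

Thus $\sqrt\vartheta\le(\pi\sqrt3/2)R\le3R$.

Next let $Y\succ0$, put $\beta_v=Y_{vv}$, and let $\Lambda=\max_C\sum_{v\in C}\beta_v$. Let $G$ be the Gram matrix in $L^2[0,\Lambda]$ of the functions $\mathbf 1_{I_v}/\beta_v$, with the intervals of Lemma 4(a). Projecting onto the constant functions shows that $G\succeq\mathbf 1\mathbf 1^\top/\Lambda$. The entrywise product $Y\circ G$ is dual feasible, and $Y\circ G\succeq Y/\Lambda$ by the Schur product theorem. Therefore

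$$
\langle K,Y\rangle\le\vartheta\max_C\sum_{v\in C}Y_{vv}.
$$

By continuity, this holds for all $Y\succeq0$. The minimax theorem, applied to such $Y$ of trace one and to distributions on chains, gives (3). ■

**Lemma 9:** *For every $s\in\{\pm1\}^V$, Algorithm 1 satisfies*

$$
1+\sum_vs_vW_v\tanh b_v\ge\exp\Big(\frac{\|s\|^2}{4\vartheta}-2\Big).
$$

*In particular, $\mathbb E\exp\big(\|s\|^2/(36R^2)\big)\le e^2$ under every fair law.*

*Proof:* Put $r=s-b$ and $a_v=\sum_{u\prec v}A_{uv}r_u$. We claim that $\vartheta\mu_vb_vr_v\ge a_vr_v$. Without clipping, this is an equality. If $b_v$ is clipped to $1$, then $a_v\ge\vartheta\mu_v$ and $r_v\le0$. The other case is symmetric.

Since $A$ vanishes on incomparable pairs and $|r_v|\le2$,

$$
\vartheta\sum_v\mu_vb_vr_v\ge\frac12\Big(r^\top Ar-\sum_vA_{vv}r_v^2\Big)\ge\frac12\|r\|^2-2\vartheta.
$$

By (3), $\vartheta\sum_v\mu_vb_v^2\ge\|b\|^2$. Hence

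$$
\sum_v\mu_v\Big(s_vb_v-\frac{b_v^2}2\Big)\ge\frac{\|r\|^2+\|b\|^2}{2\vartheta}-2\ge\frac{\|s\|^2}{4\vartheta}-2. \tag{14}
$$

By telescoping along each chain, the left side of the lemma equals $\sum_C\nu(C)\prod_{v\in C}(1+s_v\tanh b_v)$. Each factor equals $e^{s_vb_v}/\cosh b_v$, which is at least $e^{s_vb_v-b_v^2/2}$. Jensen's inequality over $C$ and (14) give the first claim. Taking expectations and using Lemma 8 gives the second. ■

If $y^2\ge3+2\ln(1/\alpha)$, then $y\le e^{(y^2-1)/2}\le\alpha e^{y^2-2}$. Thus $y\le\sqrt{3+2\ln(1/\alpha)}+\alpha e^{y^2-2}$ for every $y\ge0$. Apply this with $y=\|s\|_p/(2\sqrt{\vartheta_p})$. For $f=\sum_p\bar w_pf_p$, Lemma 9 gives

$$
\sum_vs_vf(x_v)\le\sum_p\bar w_p\|s\|_p\le2\sqrt{3+2\ln(1/\alpha)}\sum_p\bar w_p\sqrt{\vartheta_p}+2\alpha\sum_p\sqrt{\vartheta_p}+\sum_vs_v\hat y_v.
$$

Lemmas 1(b) and 8 now yield (6).

For the converse, take a chain of $k=\lfloor\log_2P\rfloor$ samples at the standard basis vectors of $\mathbb R^k$. Use the kernels $\cos(\pi z^\top(x-x'))$ for $z\in\{0,1\}^k$, repeated as needed. On these inputs, each kernel ball consists of the multiples of one sign pattern by numbers in $[-1,1]$, so $R_p\le\sqrt k$. The dictionary contains every sign pattern, so $R(\bar{\mathcal F})=k$. ■

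## References

[1] Y. Shen, S. Karimi-Bidhendi, and H. Jafarkhani, "Distributed and quantized online multi-kernel learning," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[2] Y. Shen, T. Chen, and G. B. Giannakis, "Random feature-based online multi-kernel learning in environments with unknown dynamics," *J. Mach. Learn. Res.*, vol. 20, 2019.

[3] T. Ortega and H. Jafarkhani, "Gossiped and quantized online multi-kernel learning," *IEEE Signal Process. Lett.*, vol. 30, 2023.

[4] P. M. Ghari and Y. Shen, "Personalized online federated learning with multiple kernels," *NeurIPS*, 2022.

[5] J. Li, Z. Wu, Z. Xu, and I. King, "On the necessity of collaboration for online model selection with decentralized data," *NeurIPS*, 2024.

[6] K. K. Patel, L. Wang, A. Saha, and N. Srebro, "Federated online and bandit convex optimization," *ICML*, 2023.

[7] N. Cesa-Bianchi, T. Cesari, and C. Monteleoni, "Cooperative online learning: Keeping your neighbors updated," *ALT*, 2020.

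[8] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, "Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism," *J. Mach. Learn. Res.*, vol. 23, 2022.

[9] K. Gatmiry and J. Schneider, "Adversarial online learning with temporal feedback graphs," *COLT*, 2024.

[10] "The direction of feedback can determine online learnability," arXiv:2612.33697, 2026.

[11] D. J. Foster, A. Rakhlin, and K. Sridharan, "Adaptive online learning," *NeurIPS*, 2015.

[12] A. Rakhlin and K. Sridharan, "On equivalence of martingale tail bounds and deterministic regret inequalities," *COLT*, 2017.

[13] F. Orabona and D. Pál, "Coin betting and parameter-free online learning," *NeurIPS*, 2016.

[14] A. Cutkosky, "Combining online learning guarantees," *COLT*, 2019.

[15] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

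[16] R. Cairoli and J. B. Walsh, "Stochastic integrals in the plane," *Acta Math.*, vol. 134, 1975.

[17] S. Janson, "Large deviations for sums of partly dependent random variables," *Random Struct. Algorithms*, vol. 24, 2004.

[18] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[19] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[20] W. B. Johnson, G. Schechtman, and J. Zinn, "Best constants in moment inequalities for linear combinations of independent and exchangeable random variables," *Ann. Probab.*, vol. 13, 1985.

[21] O. Goldreich and L. A. Levin, "A hard-core predicate for all one-way functions," *STOC*, 1989.

[22] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[23] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

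[24] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, 2012.

[25] R. P. Stanley, "Two poset polytopes," *Discrete Comput. Geom.*, vol. 1, 1986.

[26] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," *NeurIPS*, 2017.

[27] R. Peeters, "Orthogonal representations over finite fields and the chromatic number of graphs," *Combinatorica*, vol. 16, 1996.
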